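# What Delay Buys: Truthful Batch Auctions for Small, Elastic Container Jobs with Unbounded Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch auctions postpone the admission of cloud jobs in order to decide better. Yet the existing guarantee for container auctions grows with the range of bid values and does not improve with the delay. We show that delay can remove this dependence. We consider jobs with arbitrary container graphs and $R$ resource types. Each job is small relative to capacity, may be suspended, has slack of at least an $\varepsilon$ fraction of its time window, and must be answered within a fraction $\delta\le\varepsilon$ of that window. We give a deterministic auction that is truthful in price, arrival time, deadline and container graph. Its competitive ratio is $O\big((\delta^{-1}\log\log(R/\delta)+\log R)\log\varepsilon^{-1}\big)$, whatever the values and window lengths. Every online algorithm has ratio $\Omega(\delta^{-1}\log\varepsilon^{-1}+\log R)$. For fixed $\varepsilon$ and without incentive constraints, the optimal randomized ratio is $\Theta(1/\delta+\log R)$.

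## I. Introduction

A containerized cloud job is a graph of sub-tasks, each with its own duration and resource profile. Many such jobs can wait, both for an answer and for completion. Ma, Zhou and Li [1] proposed to use this patience by collecting bids into batches, and their simulations show a gain. Their competitive bound, however, does not involve the batch interval. It is logarithmic in the ratio between the highest and lowest value per unit of resource, and both values must be known in advance. They leave the choice of interval open.

We ask how much patience is worth in the worst case. Immediate decisions admit no bounded ratio when values are arbitrary [3]. We allow the provider to wait for a $\delta$ fraction of each job's own window. It must then reject the job, or name a payment and guarantee completion.

All our upper bounds assume that the critical path of a job takes at most a $1-\varepsilon$ fraction of its window, that windows have at least $32/\delta$ slots, and that a job needs at most a $1/\mathrm{poly}(1/\delta,\log R,\log T)$ share of any resource. Here $T$ is the horizon.

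***First***, we give a deterministic truthful auction with ratio
$$O\big((\delta^{-1}\log\log(R/\delta)+\log R)\log\varepsilon^{-1}\big)$$
(Theorems 1–3). It uses no information about values. Truthfulness covers the whole bid, under the usual conventions that users cannot bid before arriving and receive their output at the reported deadline.

***Second***, we show that this is close to the best possible. Every online algorithm has ratio $\Omega(\delta^{-1}\log\varepsilon^{-1}+\log R)$ (Theorem 5). The auction is therefore optimal up to a constant for fixed $\delta$, and up to $O(\log\log(R/\delta))$ for fixed $R$ or fixed $\varepsilon$. For fixed $\varepsilon$, a randomized algorithm without incentive guarantees attains $\Theta(1/\delta+\log R)$ (Theorem 4). The cost of answering early and the cost of having many resources thus add.

We depart from [1] in two ways. Batches run at all time scales at once. Also, acceptance guarantees completion but does not fix the execution slots. This freedom is necessary, since fixing the slots forces a ratio of $\Omega(\log T)$ (Theorem 5).

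The main difficulty is that a waiting bid must be able to displace cheaper jobs, which lets it influence the prices it will later face. We confine that influence to markets far below the bid's own value. The markets together may promise more than the capacity, but we prove that overload is rare enough to fit inside every job's slack.

Sec. II discusses earlier work and Sec. III gives the model. Secs. IV and V present and analyze the auction. Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. Related Work

The closest work is by Azar et al. [2]. They give a truthful, committed, constant-competitive mechanism for sequential jobs on identical servers. It requires each window to exceed 12 times the job length on one server, and about 140 times on several. Their idea of admitting jobs through a simulated server is one of our ingredients.

Chen et al. [4] rule out bounded deterministic ratios for weighted jobs with commitment and small slack, when a job occupies the whole machine. Lucier et al. [3] and Agrawal et al. [5] treat sequential and graph-structured jobs, respectively, with one resource type and without commitment.

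On batching, Feng and Niazadeh [6] find the optimal ratio for bipartite allocation with a given number of stages. Their model has no precedence constraints or deadlines.

Our prices descend from those of Awerbuch, Azar and Plotkin [7]. Within a batch we use the monotone greedy rule of [8], [9], which resembles the rule in [1]. In [1] a higher bid is served earlier and can therefore pay less, so we use threshold payments instead [10]. We also borrow random delays and their derandomization [11], [12], the stopping-time argument of John and Nirenberg [13], and fixed-share weights [14].

## III. The Container Auction Model

There are $R$ resource types. Slot $t$ is the interval $[t,t+1)$, and $|\cdot|$ denotes length. User $i$ has a fixed identity and bids
$$\Pi_i=(G_i,a_i,d_i,B_i).$$
Its *window* is $W_i=[a_i,d_i)\subseteq[0,T)$, of length $w_i$. Its price $B_i$ is a positive integer. In the acyclic graph $G_i$, container $m$ needs $N_{im}$ slots and uses $h^r_{im}$ units of resource $r$ while running. Not all demands are zero.

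Containers can be suspended, so we regard container $m$ as a chain of $N_{im}$ unit *operations*. A *schedule* puts each operation in a later slot than its predecessors. Its *footprint* $f(r,t)$ is its use of resource $r$ in slot $t$. The *span* $\ell_i$ is the number of operations on a longest chain. The job's *size* and *density* are
$$\sigma_i=\max_r\sum_m N_{im}h^r_{im},\qquad \rho_i=B_i/\sigma_i .$$

Fix $\delta\le\varepsilon\le1/8$, both reciprocals of integers. The provider must answer job $i$ by time $a_i+\delta w_i$ and must finish every accepted job in its window. ALG is the total value accepted. OPT is the largest value that can be completed offline, where jobs may start on arrival.

Let $K$ and $L$ be the least powers of two with $K\ge64/\delta$ and $L\ge64/\varepsilon$. Thus $K\ge L\ge512$. We scale every capacity to a number $c$, specified below, which has the order of the competitive ratio. Every bid must satisfy
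$$\ell_i\le(1-\varepsilon)w_i,\qquad w_i\ge 32/\delta,\qquad \sum_m h^r_{im}\le\beta:=\frac1{K+\log_2^2(8RT)}\quad\text{for all }r. \tag{1}$$
So a job uses at most a $\beta/c$ share of any resource.

A graph $G'$ *covers* $G$ if, for every schedule of $G'$ in an interval, $G$ has a schedule in that interval with a pointwise no larger footprint. Utility is value minus payment. A user cannot bid before arriving, and output is released at the reported deadline. A report is therefore of value only if its window lies in the true window and its graph covers the true graph.

## IV. Batch Auction Algorithm for Social Welfare Maximization

### A. The Batch Algorithm

**Batches.** For each $s\ge0$ with $K2^s<4T$, *class* $s$ has batch interval $\theta_s=2^s$. Its *cells* are the dyadic intervals of length $b_s=K\theta_s/L\ge\theta_s$. We omit $s$ when it is clear.

A *batch* $j=(s,e)$ is decided at a time $e$ that is a multiple of $\theta$. Its *waiting interval* is $I_j=[e-\theta,e)$. Its *support* $S_j$ is the union of the cells contained in $[e+b,e+K\theta)$.

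The *top class* $s_i$ of job $i$ is the class with $2w_i\le K\theta_{s_i}<4w_i$, which exists by (1). Batch $(s,e)$ is an *offer* to $i$ if
$$s\le s_i,\qquad \theta\le e-a_i<4\theta,\qquad \ell_i\le K\theta/2 .$$
The offer has *end* $D=\min(d_i,e+K\theta)$, and its *options* are the schedules in $[a_i,D)$. Every job has a top-class offer, and there $D=d_i$. For all offers, $\theta<\delta w_i/16$ and $b<\varepsilon w_i/16$. Hence
$$e<a_i+\delta w_i,\qquad e+\ell_i+5b\le D. \tag{2}$$

For a footprint $f$ and a cell $Q$, let $z_f(r,Q)=b^{-1}\sum_{t\in Q}f(r,t)$. Let $\mathcal N_s(t)$ consist of the 17 cells centered at the cell containing $t$. If options chosen in batch $j$ have total cell load $z$, their *smoothed load* is
$$g(r,t)=\sum_{Q\subseteq\mathcal N_s(t)}z(r,Q)\quad\text{for }t\in S_j,$$
and zero elsewhere.

**Virtual server.** We simulate a preemptive unit-speed server on all bids. Job $i$ needs $\sigma_i$ time and is present during $W_i$. The server works on the unfinished present job of highest density, with ties broken by identity.

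Put $\lambda_k=(R^2K^6)^k$ for $k\in\mathbb Z$. Job $i$ is in *band* $k$ if $\lambda_k\le\rho_i<\lambda_{k+1}$. Let $Z_k$ be the set of times spent on densities at least $\lambda_k$. Let $Z^i$ be the set of times spent on jobs of higher priority than $i$.

An offer is *clear of* a set $Z$ if
$$|Z\cap[u,e)|<K^{-4}(D-u)\quad\text{for all integers }0\le u\le e. \tag{3}$$
This property survives decreasing $e$, increasing $D$ and shrinking $Z$. Taking $u=e-\theta$ gives
$$|Z\cap I_j|<2K^{-3}|I_j|. \tag{4}$$

**Markets.** Market $k$ serves bands $k$ and $k+1$. It has its own prices $P_k(r,t)$, which start at $\lambda_k/(2R)$ and never fall. Its *ceiling* is $U_k=2RK\lambda_{k+1}$.

> **Algorithm 1: $A_{batch}$.** At time $e$, process the batches $(s,e)$ in order of class.
> 1. In each market $k$, run $A_{sub}$. The candidates are the jobs of bands $k$ and $k+1$ that hold this offer, whose offer is clear of $Z_{k+2}$, and that market $k$ has not yet selected.
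> 2. A job $i$ *wins* if a market selects it, or if its offer is clear of $Z^i$.
> 3. Accept each job that wins for the first time. Pass it to $A_{run}$ with its selected option, or with any option if none was selected.
>
> After its last offer, reject a job that has not won. Charge an accepted job the least integer price with which it would have won.

Accepted jobs remain on the virtual server and in any market that has not selected them.

Finally, let $\Gamma$ be the least power of two that is at least $13\log_2L\cdot\ln(208R^4K^7)$. Set
$$A=153(\log_2\Gamma+2)+4,\qquad c=K+6\Gamma+18AK\log_2(4L).$$
Then $c=O\big((\delta^{-1}\log\log(R/\delta)+\log R)\log\varepsilon^{-1}\big)$.

### B. Sub-algorithms of the Auction Mechanism

Fix a batch and a market $k$, and let $P$ be that market's prices at the start of the batch. Consider the $N$ pairs $(r,Q)$ whose cell meets $[e-4\theta,e+K\theta)$. Then $RL\le N\le R(L+5)$, and $\kappa=\lceil\log_2N\rceil$ satisfies $\kappa\beta\le1$.

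A pair is *closed* if $P(r,t)>U_k$ throughout $Q$. An option is *available* if it puts no load on a closed pair.

> **Algorithm 2: $A_{sub}$.** Start with $y(r,Q)=1$ for all pairs, and write $Y=\sum y$.
> 1. While $Y<N^2$, find the remaining candidate $i$ and available option $f$ maximizing $\phi=(B_i-P\cdot f)/(y\cdot z_f)$, with ties broken by identity. Stop if there is none with $\phi>0$. Otherwise select $i$ with $f$, and multiply each $y(r,Q)$ by $1+\kappa z_f(r,Q)$.
> 2. If $Y\ge N^2$ at the end, let $q=\phi y$, taken at the start of the iteration with least $\phi Y$. Otherwise let $q=0$. Add $q(r,Q)/b$ to the price of $r$ throughout $Q$.
> 3. Let $F$ be the total selected footprint. For each pair $(r,Q)$, add $b^{-1}\sum_{t\in Q}P(r,t)F(r,t)$ to the price of $r$ on the 33 cells centered at $Q$.

**Lemma 1.** *Suppose $A_{sub}$ selects total value $v$.*

1. *Every cell load is at most 3, so the smoothed load is at most 51.*
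2. *The sum of all prices rises by at most $35v$.*
3. *At the new prices, each available option of an unselected candidate $i$ costs at least $B_i$.*
4. *Deleting an unselected candidate changes nothing.*

*Proof:* Since $1+x\ge2^x$ on $[0,1]$, a pair with load $z$ has $y\ge N^z$. So $z<2$ before the last selection, which proves (1).

A selection raises $Y$ by $\Delta Y=\kappa\,y\cdot z_f$, and has value at least $(\phi Y/\kappa)(\Delta Y/Y)$. If $Y$ grows from $N$ to $N^2$, then $\sum\Delta Y/Y\ge\ln N$. Hence $v\ge\|q\|_1\ln N/\kappa\ge\|q\|_1/2$. Step 2 thus adds at most $2v$, and step 3 adds $33P\cdot F\le33v$.

An unselected candidate has $B_i-P\cdot f\le q\cdot z_f$ for every available $f$, which proves (3). Part (4) is immediate. ∎

**Execution.** Algorithm $A_{run}$ first assigns clock times. Suppose the option of job $i$ puts operation $o$ in slot $\tau(o)$. Let $\mathrm{tail}(o)$ count the operations on a longest chain starting at $o$. For a delay $u_i\in\{0,\dots,b-1\}$, put
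$$x(o)=\min\{\tau(o)+6b,\;D-3b-\mathrm{tail}(o)\}+u_i .$$
Let $g_j$ be the smoothed load of the options accepted in batch $j$. On $S_j$, define the *reservation* $\hat g_j=2g_j+\beta\ln(24RT)$.

**Lemma 2.** *The clock times respect precedence and lie in $[e+2b,D-2b)$. The delays can be chosen so that, for $t\in S_j$ and $0\le l\le b$, the operations with clock time $t-l$ use at most $\hat g_j(r,t)$ of resource $r$.*

*Proof:* Both terms of the minimum increase strictly along precedence. The range follows from (2) and $\tau(o)>e-4b$.

Since $\tau(o)\le D-\mathrm{tail}(o)$, we have $x(o)+l-\tau(o)\in[-3b,8b)$. So $x(o)=t-l$ implies $\tau(o)\in\mathcal N_s(t)$. Under independent uniform delays, the demand $X$ at clock time $t-l$ therefore has mean at most $g_j(r,t)$.

The demand $X$ is a sum of independent terms in $[0,\beta]$, so $\mathbb E\exp((X-2\mathbb EX)/\beta)\le1$. Sum this over the at most $4RT$ pairs of a resource and a clock time, and fix the delays by conditional expectations. Then $X\le2\mathbb EX+\beta\ln(4RT)$ for every pair. ∎

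Class $s$ is *paused* in slot $t$ if the reservations of classes at most $s$ total more than $c$ for some resource. The clock of batch $j$ reads $e+2b$ at time $e+2b$. In each unpaused slot, the batch runs the operations at its clock reading and advances the clock.

**Lemma 3.** *Suppose that for every batch $j$, of class $s$, all but at most $b_s$ slots $t\in S_j$ satisfy*
$$\sum_{j'\text{ of class}\le s}g_{j'}(r,t)\le(c-K)/2\quad\text{for all }r. \tag{5}$$
*Then $A_{run}$ meets all deadlines and capacities.*

*Proof:* A slot lies in at most $K$ supports per class, and there are at most $\log_2(8RT)$ classes. The additive terms of the reservations thus total at most $K$. Each batch is therefore paused in at most $b$ slots of its support, which contains $[e+2b,e+K\theta-b)$.

Its clock lags by at most $b$, so each job finishes before $D-b$, and Lemma 2 bounds the batch's demand by its reservation. The unpaused classes form an initial segment whose reservations total at most $c$. ∎

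## V. Analysis of the Auction Mechanism

### A. Truthfulness

A bid $\Pi'$ is *weaker* than $\Pi$ if $B'\le B$, $W'\subseteq W$ and $G'$ covers $G$. In that case $\ell\le\ell'$ and $\rho\ge\rho'$.

**Lemma 4.** *Let $\Pi'$ be weaker than $\Pi$ and have an offer $(s',e')$ with end $D'$. Then $\Pi$ has an offer $(s,e)$ with end $D\ge D'$ such that either $(s,e)=(s',e')$, or $s\ge s'$ and $e<e'$.*

*Proof:* If $e'-a<4\theta_{s'}$, use the same batch. Otherwise let $s^*$ be the top class of $\Pi$, and take the largest $s\le s^*$ with $2\theta_s\le e'-a$. Then $s\ge\min(s^*,s'+1)\ge s'$. The batch of class $s$ with $e\in[a+\theta_s,a+2\theta_s)$ is an offer, and $e<e'$.

If $s=s^*$, then $D=d\ge D'$. Otherwise $s>s'$ and $e'<a+4\theta_s$. This gives $e'+K\theta_{s'}\le e+K\theta_s$, so again $D\ge D'$. ∎

**Theorem 1.** *In the model of Sec. III, reporting the true bid is a dominant strategy and gives nonnegative utility. The decision and payment are known by time $a_i+\delta w_i$.*

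*Proof:* Fix the other bids. Suppose a weaker bid $\Pi'$ of user $i$ wins an offer, and take the offer of $\Pi$ given by Lemma 4. We show that $\Pi$ is accepted. We use throughout that a job's virtual service is unaffected by jobs of lower priority.

*Case 1: the offer of $\Pi'$ is clear of $Z^i$.* Passing to $\Pi$ can only shrink $Z^i$, so the offer of $\Pi$ is clear too.

*Case 2: market $k$ selects $\Pi'$, and $\Pi$ is in band $k+2$ or higher.* The set $Z^i$ under $\Pi$ is contained in the set $Z_{k+2}$ under $\Pi'$. So the offer of $\Pi$ is clear of $Z^i$.

*Case 3: market $k$ selects $\Pi'$, and $\Pi$ is in band $k$ or $k+1$.* Neither bid affects $Z_{k+2}$, so the offer of $\Pi$ is clear of it. Suppose market $k$ never selects $\Pi$. By Lemma 1(4), its runs under the two bids agree until $\Pi'$ is selected, say with footprint $f'$. By covering, $\Pi$ has an option $f\le f'$.

If the two offers are the same batch, then $f$ is available and has at least the ratio $\phi$ of $f'$. So $\Pi$ is selected, a contradiction.

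Otherwise the offer of $\Pi$ is earlier and has cells at least as long. If $f$ used a closed pair there, then $f'$ would later use a closed sub-cell. So $f$ was available. By Lemma 1(3), $f'$ costs at least $B\ge B'$ from then on, again a contradiction.

Acceptance is thus monotone in the price. Moreover, the threshold for the true window and graph is no larger than the threshold for any report of value. Threshold payments are therefore truthful and never exceed the bid. By (2), all offers precede $a_i+\delta w_i$, whatever price is bid. ∎

### B. Solution Feasibility

Let $g_{jk}$ be the smoothed load selected by market $k$ in batch $j$.

**Lemma 5.** *For all $k,r,t$, we have $\sum_jg_{jk}(r,t)\le\Gamma$.*

*Proof:* Split the classes by residue modulo $\log_2L$. A batch with $t\in S_j$ has $b_s\le t-e<Lb_s$. Within one residue, these batches therefore occur in order of nonincreasing class, and their sets $\mathcal N_s(t)$ shrink.

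Follow the minimum of $P_k(r,\cdot)$ over the current set $\mathcal N_s(t)$. It never falls, and step 3 of $A_{sub}$ multiplies it by at least $1+g_{jk}(r,t)$. Whenever $g_{jk}(r,t)>0$, some cell of $\mathcal N_s(t)$ was not closed for $r$, so the minimum was at most $U_k$. Hence
$$\prod_j(1+g_{jk}(r,t))\le\frac{52\,U_k}{\lambda_k/(2R)}=208R^4K^7 .$$
Use $\ln(1+x)\ge x/13$ on $[0,51]$ and sum over the residues. ∎

Many markets may be active at once. The next lemma controls how often this happens. For a dyadic interval $I$, let $I^+$ be the interval of length $K|I|$ that follows it. Thus $S_j\subseteq I_j^+$.

**Lemma 6.** *Give finitely many dyadic intervals of length at most $\theta_s$ weights $\alpha_I\ge0$. Suppose $\sum_{I\subseteq J}\alpha_I|I|\le A_0|J|$ for every dyadic $J$. Then in any interval of length $K\theta_s$, at most $b_s/2$ slots $t$ have*
$$\sum_{I:\,t\in I^+}\alpha_I>9A_0K\log_2(4L).$$

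*Proof:* The interval $I^+$ lies in the union of the dyadic ancestor of $I$ of length $K|I|$ and that ancestor's right neighbor. Give the weight $\alpha_I$ to both. The resulting weights $\gamma$ satisfy $\sum_{J'\subseteq J}\gamma_{J'}|J'|\le A_1|J|$, where $A_1=3A_0K$.

Let $X_J=\sum_{J'\subseteq J}\gamma_{J'}\mathbf 1_{J'}$, whose mean on $J$ is at most $A_1$. Descend from $J$, and stop at the first intervals where the accumulated weight exceeds $2A_1$. These cover at most half of $J$, and their accumulated weight is at most $3A_1$. Induction on their children gives $|\{X_J>3nA_1\}|\le2^{-n}|J|$.

Take $n=\log_2(4L)$, and cover the given interval by two dyadic intervals of length $K\theta_s=Lb_s$. ∎

**Theorem 2.** *Under (1), the auction finishes every accepted job by its deadline without exceeding any capacity. It uses a number of real arithmetic operations polynomial in $T$, $R$ and the size of the bids.*

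*Proof:* Call a job accepted in batch $(s,e)$ *light* if the virtual server has finished it by time $e$, and *heavy* otherwise. We have $\sigma_i\le\beta\ell_i\le\theta/2$. By (4), a job whose offer is clear of $Z^i$ is therefore light.

So a heavy job received its option from some market $k$. Call that pair $(j,k)$ heavy. The job was present and unfinished throughout $I_j$, and its offer was clear of $Z_{k+2}$. Thus
$$I_j\subseteq Z_k,\qquad |Z_{k+2}\cap I_j|<2K^{-3}|I_j|. \tag{6}$$

We verify (5) for a fixed batch of class $s$. Consider only the batches of class at most $s$ whose supports meet its support. Their waiting intervals lie in an interval of length $3K\theta_s$.

*Step 1: light jobs.* Let $\alpha_j$ be the total size of the light jobs of batch $j$, divided by its cell length. This bounds their smoothed load. If $I_j\subseteq J$, these jobs receive all their virtual service in $J$ or in the preceding $3|J|$ time. Hence $\sum_{I_j\subseteq J}\alpha_j|I_j|\le4|J|$.

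*Step 2: grouping heavy pairs.* Let $F$ range over the maximal waiting intervals of heavy pairs. These are disjoint. For each, fix a market $k_F$ that is heavy with it.

Consider a heavy pair $(j,k)$ with $I_j\subseteq F$. By (6), $k\ge k_F-1$. Call the pair *exceptional* if $k\ge k_F+2$, in which case $I_j\subseteq Z_{k_F+2}\cap F$. The maximal exceptional intervals thus have total length at most $2K^{-3}\cdot3K\theta_s$. All exceptional supports lie in the sets $I\cup I^+$ of these maximal intervals, so they cover at most $12\theta_s/K\le b_s/2$ slots. Discard those slots.

The remaining pairs under $F$ involve only three markets. Their total load is at most $3\Gamma$ by Lemma 5. Each single waiting interval contributes at most $3\cdot51=153$.

*Step 3: load outside $F$.* We mark dyadic subintervals of $F$ so that, at any $t\notin F$, this load is at most 153 times the number of marked $I\subseteq F$ with $t\in I^+$.

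If $\Gamma\ge K$, mark every $I$ with $I^+\not\subseteq F$. The claim is then immediate, and at most $K$ intervals of each length are marked.

If $\Gamma\le K/2$, mark every $I$ with $|I|\ge|F|/\Gamma$. Suppose an unmarked interval contributes at $t\notin F$. Then $t$ lies less than $K|F|/(2\Gamma)$ after the end of $F$. All $\Gamma$ marked intervals of length $|F|/\Gamma$ then have $t\in I^+$, while the load is at most $3\Gamma$. So the claim holds here too.

In both cases, the marked intervals inside any dyadic $J$ have total length at most $(\log_2\Gamma+2)|J|$. In the first case this follows by summing $\min(|J|,K|I|)$ over the possible lengths $|I|$.

*Step 4: summing.* Give each marked interval weight 153, and add the weights $\alpha_j$. Lemma 6 applies with $A_0=A$. A slot lies in at most one $F$. Outside $b_s$ slots in total, the load is therefore at most
$$3\Gamma+9AK\log_2(4L)=(c-K)/2 .$$
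Lemma 3 now gives feasibility.

For the running time, minimizing a sum of slot-dependent operation costs under precedence constraints is a minimum cut problem [15]. Closed slots receive infinite cost. Parametric search [16] then maximizes the ratio $\phi$ in polynomially many operations. Payments are found by bisection. ∎

### C. Competitive Ratio

We use the following covering fact. If a set $Z$ fills at least an $\alpha$ fraction of each of finitely many intervals, then their union has length at most $2|Z|/\alpha$. Indeed, a minimal subcover covers each point at most twice.

**Theorem 3.** *Under (1), $\mathrm{OPT}\le282\,c\cdot\mathrm{ALG}$. The competitive ratio is thus $O\big((\delta^{-1}\log\log(R/\delta)+\log R)\log\varepsilon^{-1}\big)$.*

*Proof:* Let $p_k=P_k-\lambda_k/(2R)$ be the final price increase in market $k$. Put $M_k=\sum_{r,t}p_k(r,t)$ and $M=\sum_kM_k$. Every selected job is accepted, and each is selected at most twice. Lemma 1(2) gives $M\le70\,\mathrm{ALG}$.

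Consider a rejected job $i$ of band $k$ and its first top-class offer. Call the job *blocked* if that offer is not clear of $Z_{k+2}$, and *priced out* otherwise. The initial prices charge it at most $B_i/2$. By Lemma 1(3), every schedule $f$ of a priced-out job in $W_i$ satisfies
$$f\text{ uses a closed pair}\quad\text{or}\quad p_k\cdot f\ge B_i/2. \tag{7}$$

Let $V$ be the time integral of the density served by the virtual server. Summing a geometric series gives $\sum_k\lambda_k|Z_k|\le2V$.

*Blocked windows.* Let $u$ violate (3) for a blocked job. Since $w_i\le2(d_i-u)$, the set $Z_{k+2}$ fills at least a $K^{-4}/2$ fraction of $[\min(u,a_i),d_i)$. So the union $E_k$ of the blocked windows of band $k$ has $|E_k|\le4K^4|Z_{k+2}|$. Hence
$$\sum_k\lambda_{k+1}|E_k|\le\frac{8V}{R^2K^2}. \tag{8}$$

*Bounding $V$.* Accepted jobs contribute at most ALG to $V$. Blocked jobs contribute at most $V/2$, by (8).

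For the others, let $H(\rho)=\{t:\max_{k,r}p_k(r,t)\ge\rho/(2R)\}$. A schedule of a priced-out job that avoided $H(\rho_i)$ would violate (7). Any $\ell_i$ slots suffice for a schedule, so $H(\rho_i)$ fills at least an $\varepsilon$ fraction of $W_i$.

The server therefore spends at most $2|H(\rho)|/\varepsilon$ time on priced-out jobs of density above $\rho$. Integrating over $\rho$ bounds their contribution by $4RM/\varepsilon\le5RK\cdot\mathrm{ALG}$. Altogether, $V\le12RK\cdot\mathrm{ALG}$.

*Bounding OPT.* The jobs of OPT whose windows lie in a set $E$ have total size at most $Rc|E|$. We split OPT into four parts.

- Jobs that we accept are worth at most ALG.
- Blocked jobs are worth at most $8cV/(RK^2)\le c\cdot\mathrm{ALG}$, by (8).
- Priced-out jobs whose optimal schedule has $p_k\cdot f\ge B_i/2$ are worth at most $2cM$.
- Each remaining job uses a closed pair $(r,Q)$, and $Q$ fills at least a $1/K$ fraction of the interval $W_i\cup Q$. Let $C_k$ be the set of slots where some price of market $k$ exceeds $U_k$. Such jobs of band $k$ are worth at most $\lambda_{k+1}Rc\cdot2K|C_k|$. Since $M_k\ge RK\lambda_{k+1}|C_k|$, their total is at most $2cM$.

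The sum is at most $(1+c+280c)\,\mathrm{ALG}$. ∎

### D. The Optimal Ratio for Fixed Slack

Without incentive constraints, waiting batches can be compared directly. This removes the $\log\log$ factor.

**Theorem 4.** *Fix $\varepsilon$. For every $\delta\le\varepsilon$ and $R$ there is a capacity scale $c=O(1/\delta+\log R)$ such that, under (1), a randomized online algorithm is $O(1/\delta+\log R)$-competitive. It always answers in time and finishes every accepted job.*

*Proof:* Assign each job only to its first top-class offer. Split the classes into $\log_2L$ *families* by residue modulo $\log_2 L$. For each slot, each family keeps a price $\mu(t)$, initially zero, and a probability vector $\omega(t)$ on the resources, initially uniform.

As in Lemma 5, the batches of a family whose supports contain a given slot occur in order of nonincreasing class. So when the waiting interval of batch $j$ starts, the values of $\mu$ and $\omega$ on $S_j$ already reflect all its predecessors, and are constant on its cells. Its jobs have also arrived.

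*The algorithm.* Define $\Phi_j(y)$ by the following linear program, where $z$ and $g$ are the loads of the fractional choice $x\ge0$:
$$\max\ \sum_{i,f}B_ix_{if}-\sum_{t\in S_j}\mu(t)\,\omega(t)\cdot g(t)$$
$$\text{subject to}\quad\sum_fx_{if}\le1\ \ \forall i,\qquad z\le1,\qquad\sum_{t\in S_j}\omega(t)\cdot g(t)\le yK|I_j| .$$
The function $\Phi_j$ is nonnegative, nondecreasing and concave.

In each slot $t$, give the batches with $t\in I_j$ shares $y_j(t)\ge0$ of total at most 1, maximizing $\sum_j\Phi_j(y_j(t))/|I_j|$. Let $\nu(t)$ be the multiplier of the share constraint. Let $\bar y_j$ be the average share of $j$ over $I_j$.

At its decision time, batch $j$ takes an optimal solution for $\Phi_j(2\bar y_j)$. Let $V_j=\sum B_ix_{if}$ be its value and $g_j\le17$ its smoothed load. Let $\mu_j$ be the right derivative of $\Phi_j$ at $2\bar y_j$, divided by $K|I_j|$. Write $\omega_j$ for the weights that the batch saw. On $S_j$, with $u=\omega_j\cdot g_j/17$, update
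$$\mu\leftarrow\mu_j^+:=\max(\mu,\mu_j),\qquad \omega(r)\leftarrow\frac{\omega_j(r)(1+g_j(r)/17)+u/R}{1+2u}.$$

Choose options independently with probabilities $x_{if}$, and choose uniform delays. Reject the whole batch if the demand bound of Lemma 2 fails for this $g_j$. Condition on one job's choice. By the moment bound in Lemma 2, with probability at least $1/2$ the other jobs stay within $2g_j+\beta\ln(8RT)$ everywhere, and the batch is then kept. So $\mathbb E\,\mathrm{ALG}\ge V/2$, where now $V=\sum_jV_j$.

*Feasibility.* The update keeps $\omega(r)\ge1/(2R)$. It multiplies $\omega(r)$ by at least $2^{g_j(r)/17}\exp(-2u)$. At any slot, the batches of class at most $s$ in one family are consecutive, so they satisfy
$$\sum_jg_j(r,t)\le17\log_2(2R)+3\sum_j\omega_j(t)\cdot g_j(t).$$
Constancy on cells gives $\omega_j\cdot g_j\le2L\bar y_j$. Also $\sum_{I_j\subseteq J}\bar y_j|I_j|\le|J|$. Lemma 6 with $A_0=2L$ now gives (5) for some $c=O(K+\log R)$, and Lemma 3 applies.

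*Welfare.* Concavity gives $2\bar y_jK|I_j|\mu_j\le\Phi_j(2\bar y_j)$. Therefore
$$\sum_t\mu_j^+(t)\,\omega_j(t)\cdot g_j(t)\le V_j. \tag{9}$$
Complementary slackness gives $\nu(t)\le\sum_j\Phi_j(y_j(t))/|I_j|$. By Jensen's inequality, $\sum_t\nu(t)\le V$.

On at least half of $I_j$ we have $y_j(t)\le2\bar y_j$, and there $\nu(t)\ge K\mu_j$. Taking maximal waiting intervals shows that, in each family, the final prices satisfy $|\{\mu>\lambda\}|\le2(K+1)\,|\{\nu>K\lambda\}|$. Integrating over $\lambda$ gives $\sum_t\mu(t)\le4V$.

Let $p(r,t)$ be the maximum of $\mu_j^+(t)\omega_j(r,t)$ over batches with $t\in S_j$. Within a family, bound this maximum by the sum of its upward changes. Changes of $\mu$ contribute at most the final $\mu(t)$, summed over $r$. An update of $\omega$ has total upward change at most $2u$. With (9), we obtain
$$\sum_{r,t}p(r,t)\le(4\log_2L+1)V .$$

Let the jobs of OPT assigned to batch $j$ have value $O_j$ and smoothed load $g_j^*$. Scaled by $1/c$, they satisfy the first two constraints of the linear program. The tangent to $\Phi_j$ at $2\bar y_j$ gives
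$$O_j\le cV_j+2\sum_t\mu_j^+(t)\,\omega_j(t)\cdot g_j^*(t).$$

Let $\tilde p(r,t)$ be the largest value of $\mu_j^+\omega_j(r)$ on a cell of $S_j$ within 8 cells of $t$, over all $j$. Each level set of $\tilde p$ lies in the 17-fold dilates of disjoint cells contained in the corresponding level set of $p$. Hence $\sum\tilde p\le17\sum p$. Each unit of optimal demand at $(r,t)$ contributes at most $17\tilde p(r,t)$ to the last sum above. Therefore
$$\mathrm{OPT}\le cV+2\cdot17^2c\sum_{r,t}p(r,t)=O(cV).\qquad∎$$

## VI. Performance Limits

**Theorem 5.** *The following bounds hold for randomized online algorithms and sufficiently large $T$. They hold without incentive constraints, and for arbitrarily small single-container jobs satisfying (1).*

1. *With one resource, the ratio is $\Omega(\delta^{-1}\log\varepsilon^{-1})$.*
2. *With $R$ resources, the ratio is at least $\lfloor\log_3R\rfloor/8$.*
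3. *If execution slots must be fixed at acceptance, the ratio is $\Omega(\log T)$ for fixed $\delta$ and $\varepsilon$, even with one resource.*

*Proof:* A *group* with a window of length $w$ consists of many identical jobs of duration $(1-\varepsilon)w$. Together they fill the resources that they use. We shorten the horizon and scale the values as needed to make all data integral.

(1) Group $j$ has deadline $T$ and window length $w_j=(1-2\delta)^jT$, for $0\le j<n$. Take $n$ maximal subject to $w_{n-1}\ge2\varepsilon T$. Then $n\ge\ln(1/(2\varepsilon))/(3\delta)$. Give group $j$ total value $n^j$. Each group must be answered before the next arrives.

Let $x_j$ be the expected accepted fraction of group $j$. Every accepted job runs during at least half of the last $2\varepsilon T$ slots, so $\sum_jx_j\le2$. End the input after a group with $x_j\le2/n$. The algorithm earns at most $4n^{j-1}$, while $\mathrm{OPT}\ge n^j$.

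(2) Let $n=\lfloor\log_3R\rfloor$, and name resources by strings in $\{0,1,2\}^n$. Bisect $[0,T)$ to depth $n$. Each interval $I$ of depth less than $n$ receives an independent fair bit $\xi_I$. The root has the empty label. A left child appends 2 to its parent's label, and a right child appends $\xi_I$.

At the start of each such $I$, release two groups, each with window $I$ and value $|I|$. Group $\xi\in\{0,1\}$ uses all resources whose names begin with the label of $I$ followed by $\xi$. The groups $1-\xi_I$ never conflict, so $\mathrm{OPT}\ge nT$.

Let $x_{I,\xi}$ be the accepted fractions. They are fixed before the right half of $I$ begins, so they are independent of $\xi_I$. In each slot, consider the resource named by the label of its depth-$n$ interval. Group $\xi_I$ needs that resource throughout the right half of $I$, and its accepted jobs run there for at least $|I|/4$ slots. Hence $\sum_Ix_{I,\xi_I}|I|\le4T$, and
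$$\mathbb E\,\mathrm{ALG}=2\,\mathbb E\sum_Ix_{I,\xi_I}|I|\le8T.$$

(3) Bisect $[0,T)$ to depth $n=\Omega(\log T)$, and choose a slot $t$ uniformly. For $0\le j<n$, let $I_j$ be the depth-$j$ interval containing $t$. If $t$ lies in its right half, release a group with window $I_j$ and value $n^j$.

When that group is answered, $t$ is still uniform in the right half. Each accepted job's fixed slots therefore contain $t$ with probability at least $1-2\varepsilon\ge1/2$. So the expected accepted fractions total at most 2. Truncate the input as in (1). Then $\mathbb E\,\mathrm{ALG}\le4n^{j-1}$, while $\mathbb E\,\mathrm{OPT}\ge n^j/2$. ∎

## VII. Conclusion

For small container jobs with slack, waiting for a fixed fraction of each window removes the range of values from the competitive ratio, even for a deterministic truthful auction. For fixed slack, the optimal ratio without incentives is $\Theta(1/\delta+\log R)$, and truthfulness costs at most a factor $O(\log\log(R/\delta))$. Our constants are large and have not been optimized. Two gaps remain: whether truthful auctions need the $\log\log$ factor, and whether the $\log R$ term must grow as the slack shrinks.
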